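# SECOND ORDER NECESSARY CONDITIONS IN OPTIMAL CONTROL OF NONSMOOTH EVOLUTION SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of semilinear evolution equations in a separable Banach space, under pure state constraints and finitely many end point equalities. The dynamics, the cost and the constraints are only locally Lipschitz in the state. We consider sequences of approximate processes whose rescaled defect converges and whose rescaled cost increment and constraint violation are bounded above. To each of them we associate one set of possibly abnormal multipliers satisfying the minimum principle, a directional adjoint inclusion and a higher order inequality. This gives a second order condition for Lipschitz dynamics in critical directions with a suitably compact second order remainder. It contains the theorem of Frankowska, Marchini and Mazzola for twice differentiable data. For a nonsmooth heat equation with pointwise state constraints, whose optimal state crosses the kink transversally, the condition involves an explicit integral over a level set.

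**Keywords.** semilinear control system, state constraint, nonsmooth dynamics, second order necessary conditions, minimum principle

## 1. Introduction

Thresholds, saturations and one-sided restoring forces lead to evolution equations whose nonlinear term is Lipschitz but not differentiable. Even a smooth nonlinearity causes a similar difficulty, since a superposition operator on $L^2$ is Fréchet differentiable only when it is affine, see [1]. The aim of this paper is to obtain second order necessary conditions for such systems in the presence of state constraints.

Let $X$ be a separable Banach space, $(U,d)$ a separable metric space, $I=[0,1]$, and let $\mathbb A$ generate a strongly continuous semigroup $S(t)$ on $X$. We minimize $g_0(x(1))$ over the mild solutions of
$$\dot x(t)=\mathbb Ax(t)+f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad u(t)\in U,\tag{1.1}$$
satisfying
$$g_i(x(1))=0\quad(i=1,\dots,L),\qquad \varphi(m,x(\tau(m)))\le0\quad(m\in\Sigma_0).\tag{1.2}$$
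Here $\Sigma_0$ is a compact metric space, possibly empty, and $\tau:\Sigma_0\to I$ is continuous. This format covers end point inequalities, functional state constraints and, when $X$ consists of continuous functions, pointwise state constraints.

Our starting point is [10, Theorem 3.1]. There Frankowska, Marchini and Mazzola prove the minimum principle together with a second order inequality, for measurable optimal controls and general control sets. They assume that all the data are twice Fréchet differentiable, and point out that this is restrictive for PDEs. They also require $L=0$, and that the critical direction does not increase the state constraints near the contact times.

We prove a theorem in which no derivative of the data is assumed to exist. Theorem 3.1 gives a necessary condition along any *variation* of a local minimizer, that is, any sequence of approximate processes satisfying (V1)–(V3) below. The order of the variation is arbitrary. Theorem 3.2 is the second order case, and Corollary 3.3 contains [10, Theorem 3.1]. Two phenomena are specific to nonsmooth dynamics. First, the adjoint inclusion only involves the slopes of $f$ met along the variation, so it can be an equation even when the optimal state stays on a kink (Section 4). Second, crossing a kink can contribute a singular term to the second order inequality (Section 5).

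We now describe the closest earlier work. For smooth dynamics, see [11, 14] in finite dimension, [9] for evolution equations with end point equalities and [3] for parabolic equations with state constraints. Páles and Zeidan [22] allow a Lipschitz cost and Lipschitz inequalities indexed by a compact space, while the state equation remains differentiable. The curvature term $E$ used below goes back to Kawasaki [15]. Thus that term and the equality constraints are familiar in the smooth theory.

For Lipschitz dynamics, first order principles are classical [4, 24]. Ioffe [14] observes that the method of variations seems unsuited to nonsmooth data, while the boundary point approach does not seem to work well at higher order. His own second order theorem requires differentiable data. Angrisani and Rampazzo [2] obtain pointwise Goh and Legendre–Clebsch conditions for Lipschitz control-affine ODEs, with interior controls and no state constraints. Second order conditions for particular nonsmooth elliptic equations without state constraints are found in [6, 7, 20, 21], and level set integrals appear in [7, 21]. To our knowledge, a second order minimum principle under state constraints with merely Lipschitz dynamics is new even for $X=\mathbb R^n$.

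The proof draws on several known ideas. Conditions along sequences come from [16]. Rockafellar [23] derived second order conditions from sensitivity estimates, and the search for one multiplier valid in many directions is in the spirit of [5]. We use Ekeland's principle [8], diffuse control perturbations [17] and regularization as in Warga [24]. Our generalized gradients adapt directional subdifferentials [12, 18] and the normal coderivative [19]. The additional step is to mix an approximate process, with weight $\theta$, with a true one, and to regularize the data at a scale proportional to $\theta$. The resulting problem is differentiable for $\theta>0$, and optimality rules out $\theta=0$.

As in [10], the multipliers depend on the variation and may be abnormal. They may also degenerate when a constraint is active at $t=0$. Sufficient conditions are not discussed.

Section 2 collects notation and assumptions, and Section 3 contains the main results with their proofs. Sections 4 and 5 treat PDEs. Three technical lemmas are proved in the Appendix.

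## 2. Preliminaries

### 2.1. Notation

- $B(x,r)$ is a closed ball, $\mu$ is the Lebesgue measure, and $M_S=\sup_{t\in I}\|S(t)\|$.
- $(S*r)(t)=\int_0^tS(t-s)r(s)\,ds$. Integrals with values in $X^*$ are weak-star integrals.
- A control is a measurable map $u:I\to U$. A pair $(x,u)$ is admissible if $x=S(\cdot)x_0+S*f(\cdot,x,u)$ and (1.2) holds.
- $(\bar x,\bar u)$ is a fixed admissible pair, $f[t]=f(t,\bar x(t),\bar u(t))$, and $\mathcal H(t,x,u,p)=\langle p,f(t,x,u)\rangle$.
- $C$ denotes constants independent of the index $n$ of the sequences below.

We call $(\bar x,\bar u)$ a *local minimizer* if it is optimal among the admissible pairs for which $\|x-\bar x\|_\infty+\int_I\min\{1,d(u,\bar u)\}\,dt$ is small enough. Strong local minimizers have this property.

To treat the cost and the constraints together, we add to $\Sigma_0$ the isolated points $0,\pm1,\dots,\pm L$ and call the result $\Sigma$. At these points we set $\tau=1$ and
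$$\varphi(0,x)=g_0(x)-g_0(\bar x(1)),\qquad \varphi(\pm i,x)=\pm g_i(x).$$
For $x\in\mathcal C(I,X)$ put $\Phi(x)(m)=\varphi(m,x(\tau(m)))$. The active set is $\Sigma_a=\{m\in\Sigma:\Phi(\bar x)(m)=0\}$.

### 2.2. Assumptions

We denote by (H) the following conditions, for some $R,\ell>0$ and $k\in L^1(I)$ with $k\ge1$:

(i) $f$ is measurable in $t$ and continuous in $u$;

(ii) for all $t,u$, the map $f(t,\cdot,u)$ is bounded by $k(t)$ and $k(t)$-Lipschitz on $B(\bar x(t),R)$;

(iii) $\varphi$ is continuous on $\Sigma\times X$, and $\varphi(m,\cdot)$ is $\ell$-Lipschitz on $B(\bar x(\tau(m)),R)$.

All our statements are local. Composing with the radial retractions onto these balls and doubling $k$ and $\ell$, we may and do assume that (ii) and (iii) hold on all of $X$.

Let $G(t,x)$ be measurable in $t$ and $k(t)$-Lipschitz in $x$, with $G(\cdot,0)$ integrable, and let $x^0\in\mathcal C(I,X)$. Then $x=x^0+S*G(\cdot,x)$ has a unique solution, and Gronwall's lemma gives
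$$\|x-x'\|_\infty\le e^{M_S\|k\|_1}\,\|x'-x^0-S*G(\cdot,x')\|_\infty\qquad\forall\,x'\in\mathcal C(I,X).\tag{2.1}$$

### 2.3. Variations and generalized gradients

**Definition 2.1.** A *variation* is a sequence $\mathfrak v=(x_n,u_n,\varepsilon_n,\rho_n,\sigma_n)$, with $x_n\in\mathcal C(I,X)$, controls $u_n$, and numbers $\varepsilon_n,\rho_n>0$, $\sigma_n\ge0$, such that:

(V1) $x_n\to\bar x$ uniformly, $u_n\to\bar u$ a.e., and $\rho_n,\ \sigma_n,\ \varepsilon_n/\rho_n\to0$.

(V2) The functions $a_n=\Phi(x_n)/\varepsilon_n$ are uniformly bounded above.

(V3) The defects
$$\xi_n=\varepsilon_n^{-1}\big(S(\cdot)x_0+S*f(\cdot,x_n,u_n)-x_n\big)$$
are uniformly bounded and converge a.e. to a bounded Borel map $\xi$. Moreover, $\xi_n(t_n)\to\xi(t)$ whenever $t_n\to t\in\tau(\Sigma_a)$.

The pairs $(x_n,u_n)$ need not satisfy (1.1) or (1.2). The number $\varepsilon_n$ is the order of the variation, while $\rho_n$ and $\sigma_n$ determine where slopes are measured. We set
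$$a(m)=\limsup_{n\to\infty,\ m'\to m}a_n(m').$$
Here and below $m'=m$ is allowed. The function $a$ is upper semicontinuous and bounded above, and $a=-\infty$ outside $\Sigma_a$.

The next two definitions only use (V1). The first replaces the second order tangents to $U$.

**Definition 2.2.** A map $\eta\in L^1(I,X)$ is a *correction* of $\mathfrak v$ if there are controls $w_n$, with $d(w_n(t),u_n(t))\le\sigma_n$ on $I$, such that
$$\varepsilon_n^{-1}\big(f(\cdot,z_n,w_n)-f(\cdot,z_n,u_n)\big)\to\eta\quad\text{in }L^1(I,X)$$
for every sequence $z_n\in\mathcal C(I,X)$ with $\|z_n-x_n\|_\infty\le\rho_n$. The set of corrections is denoted by $\mathcal D$. It contains $0$.

**Definition 2.3.** The set $\partial_{\mathfrak v}\varphi(m)$ consists of the $\gamma\in X^*$ such that, for all $e\in X$,
$$\langle\gamma,e\rangle\le\sup\ \limsup_n\frac{\varphi(m_n,z_n+s_ne)-\varphi(m_n,z_n)}{s_n}.$$
The supremum is over sequences $m_n\to m$, $z_n\in B(x_n(\tau(m_n)),\rho_n)$ and $s_n\in(0,\rho_n]$.

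The set $\partial_{\mathfrak v}\mathcal H(t,p)$ consists of the $q\in X^*$ such that, for all $e\in X$,
$$\langle q,e\rangle\le\sup\ \limsup_n\Big\langle p_n,\frac{f(t,z_n+s_ne,w_n)-f(t,z_n,w_n)}{s_n}\Big\rangle.\tag{2.2}$$
The supremum is over sequences $p_n\overset{*}{\rightharpoonup}p$, $z_n\in B(x_n(t),\rho_n)$, $s_n\in(0,\rho_n]$ and $w_n\in U$ with $d(w_n,u_n(t))\le\sigma_n$. Allowing only $p_n=p$ defines the subset $\partial^s_{\mathfrak v}\mathcal H(t,p)$.

If $\varphi(m,\cdot)$ is locally independent of $m$, then $\partial_{\mathfrak v}\varphi(m)$ is contained in Clarke's gradient. If $f=f_1(t,x)+f_2(t,u)$, the same holds for $\partial_{\mathfrak v}^s\mathcal H$. If the quotients in (2.2) always form relatively compact sequences, as in finite dimension, then $\partial_{\mathfrak v}\mathcal H=\partial^s_{\mathfrak v}\mathcal H$. If they always converge in norm to $A(t)e$, with $A(t)$ bounded and linear, both sets equal $\{A(t)^*p\}$.

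Let $\psi$ be a probability measure on $\Sigma$. Let $\gamma:\Sigma\to X^*$ and $q:I\to X^*$ be weak-star measurable, with $\gamma$ bounded and $\|q\|$ integrable. We associate with them
$$p(t)=\int_{\{\tau\ge t\}}S(\tau(m)-t)^*\gamma(m)\,\psi(dm)+\int_t^1S(s-t)^*q(s)\,ds\tag{2.3}$$
and, for bounded Borel $\xi:I\to X$,
$$\mathcal L(\xi)=\int_\Sigma\langle\gamma,\xi\circ\tau\rangle\,d\psi+\int_I\langle q,\xi\rangle\,dt .$$
Fubini's theorem yields
$$\mathcal L(S*r)=\int_I\langle p,r\rangle\,dt\qquad\forall\,r\in L^1(I,X).\tag{2.4}$$

The following lemmas are proved in the Appendix. The construction in the first one is standard, see [13].

**Lemma 2.4.** *There is a probability measure $\nu$ on $B(0,1)\subset X$ with the following properties. Let $G$ be an $\ell$-Lipschitz map from $X$ into a Banach space, and set $G^\delta(x)=\int G(x+\delta z)\,\nu(dz)$ for $\delta\ge0$.*

*(a) $G^\delta$ is $\ell$-Lipschitz, $G^0=G$, and $\|G^\delta-G^{\delta'}\|_\infty\le\ell|\delta-\delta'|$.*

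*(b) For $\delta>0$, $G^\delta$ is Gâteaux differentiable and $DG^\delta(x)e$ is continuous in $(x,e)$. It is continuous in $(m,x,e)$ if $G=\varphi(m,\cdot)$.*

*(c) If $G$ is real valued, $\delta,\rho>0$ and $x,e\in X$, there exist $z\in B(x,\delta)$ and $s\in(0,\rho]$ such that $DG^\delta(x)e\le s^{-1}(G(z+se)-G(z))+\rho$.*

**Lemma 2.5.** *Consider finitely many $F_i\in L^1(I,X)$, $c_i\in L^1(I)$ and $\omega_i\ge0$, with $\sum\omega_i=1$. There are measurable partitions $(I_i)$ of $I$, with $\mu(I_i)=\omega_i$, for which*
$$\Big\|S*\sum_i(1_{I_i}-\omega_i)F_i\Big\|_\infty+\Big|\int_I\sum_i(1_{I_i}-\omega_i)c_i\,dt\Big|$$
*is arbitrarily small.*

**Lemma 2.6.** *Let $\pi_n\overset*\rightharpoonup\pi$ be probability measures on a compact metric space, and let $F_n$ be continuous functions, uniformly bounded above. Then $\limsup_n\int F_n\,d\pi_n\le\int F\,d\pi$, where $F(z)=\limsup_{n\to\infty,\,z'\to z}F_n(z')$.*

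## 3. Main results

**Theorem 3.1.** *Assume (H). Let $(\bar x,\bar u)$ be a local minimizer and $\mathfrak v$ a variation. Then there exist a probability measure $\psi$ supported in $\Sigma_a$ and weak-star measurable maps $\gamma,q$, with*
$$\psi(\{i\})\,\psi(\{-i\})=0\quad(1\le i\le L),\qquad\|q(t)\|\le Ck(t)\,\psi\{\tau\ge t\}\ \text{ a.e.},\tag{3.1}$$
*such that the function $p$ in (2.3) satisfies the adjoint inclusions*
$$\gamma(m)\in\partial_{\mathfrak v}\varphi(m)\ \ \psi\text{-a.e.},\qquad q(t)\in\partial_{\mathfrak v}\mathcal H(t,p(t))\ \text{ a.e.},\tag{3.2}$$
*the minimum principle*
$$\mathcal H(t,\bar x(t),\bar u(t),p(t))=\min_{u\in U}\mathcal H(t,\bar x(t),u,p(t))\quad\text{a.e.},\tag{3.3}$$
*and the inequality*
$$\int_\Sigma a\,d\psi+\mathcal L(\xi)+\int_I\langle p,\eta\rangle\,dt\ge0\qquad\forall\,\eta\in\mathcal D.\tag{3.4}$$
*If $S(t)$ is compact for $t>0$, then (3.2) holds with $\partial^s_{\mathfrak v}\mathcal H$.*

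The usual multipliers are $\lambda_0=\psi(\{0\})$, $\lambda_i=\psi(\{i\})-\psi(\{-i\})$ and $\psi|_{\Sigma_0}$. By (3.1), $\lambda_0+\sum|\lambda_i|+\psi(\Sigma_0)=1$.

To state the second order case, fix $h_n\to0^+$, controls $u_n\to\bar u$ a.e., and $y=S*b$ with $b\in L^1(I,X)$. Set
$$x_n=\bar x+h_ny,\qquad\varepsilon_n=h_n^2,\qquad\rho_n=h_n^{3/2},\qquad r_n=\frac{f(\cdot,x_n,u_n)-f[\cdot]-h_nb}{h_n^2},$$
and take any $\sigma_n\ge0$ tending to $0$. Let $\varphi_0=\Phi(\bar x)$. We call $y$ *critical* if there are upper semicontinuous $\varphi_1,\varphi_2:\Sigma\to\mathbb R$ such that
$$\Phi(x_n)\le\varphi_0+h_n\varphi_1+h_n^2\varphi_2+o(h_n^2)\ \text{ uniformly},\qquad(\varphi_1^+)^2\le C|\varphi_0|.\tag{3.5}$$
With the convention $0/0=0$, put
$$E(m)=\limsup_{m'\to m}\frac{\varphi_1^+(m')^2}{4|\varphi_0(m')|}.$$

**Theorem 3.2.** *Assume (H). Let $(\bar x,\bar u)$ be a local minimizer, let $y$ be critical, and suppose that $\{S*r_n\}$ is relatively compact in $\mathcal C(I,X)$. Then there are multipliers satisfying (3.1)–(3.3), with $\psi$ concentrated on $\{\varphi_0=\varphi_1=0\}$, such that*
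$$\int_\Sigma(\varphi_2+E)\,d\psi+\limsup_n\int_I\langle p,r_n\rangle\,dt+\int_I\langle p,\eta\rangle\,dt\ge0\qquad\forall\,\eta\in\mathcal D.\tag{3.6}$$
*If $S(t)$ is compact for $t>0$, then (3.2) holds with $\partial^s_{\mathfrak v}\mathcal H$.*

The compactness hypothesis holds when $r_n$ converges in $L^1(I,X)$. By Ascoli's theorem, it also holds when $S(t)$ is compact for $t>0$ and the $\|r_n(\cdot)\|$ have a common integrable bound. In that case no second order expansion of $f$ is needed.

For smooth data we add to (H) the following assumptions (S).

- $U$ is a closed subset of a separable Banach space $Z$, and $f(t,\cdot,\cdot)$ is twice Fréchet differentiable on $X\times Z$.
- For $x\in B(\bar x(t),R)$ and $\operatorname{dist}(u,U)\le R$, the map $f$ is Lipschitz in $u$, uniformly in $(t,x)$, and $f_x,f_u$ are $k(t)$-Lipschitz in $(x,u)$.
- Each $\varphi(m,\cdot)$ is twice Fréchet differentiable. The derivatives $\nabla\varphi,\varphi''$ are continuous at $(m,x)$ whenever $m$ is not isolated.

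Given $v\in L^\infty(I,Z)$, let $\mathcal W$ be the set of measurable $w:I\to Z$ such that $f_u[\cdot]w\in L^1(I,X)$ and, for a.e. $t$,
$$\operatorname{dist}(\bar u(t)+hv(t)+h^2w(t),U)=o(h^2)\quad\text{as }h\to0^+.$$

**Corollary 3.3.** *Assume (H) and (S), and let $(\bar x,\bar u)$ be a local minimizer. Let $v\in L^\infty(I,Z)$ satisfy $\mathcal W\ne\emptyset$ and $\operatorname{dist}(\bar u(t)+hv(t),U)\le c(t)h^2$ a.e. for small $h>0$, with $c\in L^1(I)$. Let $y=S*(f_x[\cdot]y+f_u[\cdot]v)$. With derivatives of $\varphi$ taken at $\bar x\circ\tau$, set*
$$\varphi_1=\langle\nabla\varphi,y\circ\tau\rangle,\qquad\varphi_2=\tfrac12\varphi''(y\circ\tau)^2,$$
*and suppose that $(\varphi_1^+)^2\le C|\varphi_0|$. Then there is a probability measure $\psi$ on $\{\varphi_0=\varphi_1=0\}$ such that (3.1) and (3.3) hold with $\gamma=\nabla\varphi$, $q=f_x[\cdot]^*p$, and*
$$\int_\Sigma(\varphi_2+E)\,d\psi+\int_I\Big\langle p,\tfrac12f''[t](y,v)^2+f_u[t]w\Big\rangle dt\ge0\qquad\forall\,w\in\mathcal W.$$

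**Remark 3.4.** This contains [10, Theorem 3.1], whose hypotheses imply (H), (S) and our conditions on $v$. In the notation of [10], take $L=0$. Let $\Sigma_0$ be the disjoint union of the sets $\mathcal M_{j\delta}=\{t:\operatorname{dist}(\bar x(t),\partial K_j)\le\delta\}$ and of the indices $i$ with $\bar x(1)\in\partial Q_i$. The omitted constraints hold for all trajectories near $\bar x$.

Criticality and condition (3.1) of [10] give $\varphi_1\le0$ on $\Sigma$, so $E=0$. For small $\delta$, assumption (H)(vii) of [10] gives $\nabla\varphi_j(\bar x(t))\neq0$ on $\mathcal M_{j\delta}$. Hence the active times in this set are exactly those with $\bar x(t)\in\partial K_j$. Finally, (2.3) is the mild form of the adjoint equation of [10], and we divide by $\lambda_0$ if it is positive.

**Example 3.5.** Let $U=[-1,1]$, $\kappa\in\mathbb R$ and $\varpi(t)=\kappa\min\{\frac12,1-t\}$. Minimize the second component $x^{(2)}(1)$ subject to
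$$\dot x^{(1)}=1+u,\qquad\dot x^{(2)}=\kappa (x^{(1)})^++\tfrac12u^2-\varpi(t)u,\qquad x(0)=(-\tfrac12,0).$$
For $\bar u=0$ the adjoint state is $p=(\varpi,1)$, and the minimum principle holds. Since $f_{xx}=0$ a.e. along $\bar x$, the smooth inequality would formally read $\int v^2\ge0$.

Now take $v=1_{[0,1/2]}$, $u_n=h_nv$ and $x_n=\bar x+h_ny$, where $y$ solves the linearized equation. Then $y^{(2)}(1)=0$, so $a=0$. The defects converge, locally uniformly away from $t=\frac12$, to
$$\xi(t)=\Big(0,\ \tfrac12\int_0^tv^2\,ds+\tfrac\kappa8\,1_{t>1/2}\Big).$$
Thus (3.4) reads $\frac14+\frac\kappa8\ge0$. It shows that $\bar u$ is not locally optimal for $\kappa<-2$.

### 3.1. An approximate condition

We work under the hypotheses of Theorem 3.1. Superscripts denote regularization in $x$ as in Lemma 2.4. Set $\delta_n=\varepsilon_n^2$ and $\beta_n=\sqrt{\varepsilon_n\rho_n}$, so that $\varepsilon_n=o(\beta_n)$ and $\beta_n=o(\rho_n)$. For a control $u$, define
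$$c_n(u)=\frac1{\beta_n}\int_I\Big(\|f(t,x_n,u)-f(t,x_n,u_n)\|+1_{\{d(u,u_n)>\sigma_n\}}\Big)dt .$$
A finite family $(\alpha_i,w_i)$ of weights and controls is called *$n$-admissible* if $\alpha_i\ge0$, $\sum\alpha_i=1$ and $\sum\alpha_ic_n(w_i)\le\frac12$. The family $(1,u_n)$ is one such.

**Proposition 3.6.** *For large $n$ there exist $\theta_n\in(0,1]$, a control $\hat u_n$, a function $\hat x_n\in\mathcal C(I,X)$ and a probability measure $\psi_n$ on $\Sigma$ such that*
$$\|\hat x_n-x_n\|_\infty\le C\beta_n,\qquad(1-\theta_n)c_n(\hat u_n)\le1,\qquad\psi_n(\{i\})\psi_n(\{-i\})=0\quad(1\le i\le L),\tag{3.7}$$
*and the following holds. Define*
$$\gamma_n(m)=D\varphi^{\theta_n\delta_n}(m,\hat x_n(\tau(m))),$$
$$A_n(t)=(1-\theta_n)Df^{\theta_n\delta_n}(t,\hat x_n,\hat u_n)+\theta_nDf^{\theta_n\delta_n}(t,\hat x_n,u_n).$$
*Let $p_n$ solve (2.3) with data $\psi_n$, $\gamma_n$ and $q_n=A_n^*p_n$, and let $\mathcal L_n$ be the associated functional. Then $\|p_n(t)\|\le C\psi_n\{\tau\ge t\}$, and every $n$-admissible family satisfies*
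$$\int_\Sigma a_n\,d\psi_n+\mathcal L_n(\xi_n)+\frac1{\varepsilon_n}\sum_i\alpha_i\int_I\langle p_n,f(t,\hat x_n,w_i)-f(t,\hat x_n,u_n)\rangle dt\ge-3\sqrt{\varepsilon_n}.\tag{3.8}$$

*Proof.* Fix a large $n$, and write $\varepsilon,\delta,\beta,c$ for $\varepsilon_n,\delta_n,\beta_n,c_n$.

*Step 1: an auxiliary system.* On the pairs $(\theta,u)$, with $\theta\in[0,1]$ and $u$ a control, consider
$$\mathbf d\big((\theta,u),(\theta',u')\big)=|\theta-\theta'|+(1-\max\{\theta,\theta'\})\,\mu\{u\ne u'\}.$$
To see that this is a pseudometric, add a point $*$ to $U$ and let $\mathbf 1_z$ be the Dirac mass at $z$. Then $\mathbf d$ is the integral over $I$ of half the total variation distance between $\theta\mathbf 1_*+(1-\theta)\mathbf 1_{u(t)}$ and $\theta'\mathbf 1_*+(1-\theta')\mathbf 1_{u'(t)}$.

After identifying points at distance zero, the space is complete. Indeed, along a Cauchy sequence $\theta$ converges. If the limit is $1$, the sequence converges to $(1,u_n)$. Otherwise the controls form a Cauchy sequence for the complete metric $\mu\{u\neq u'\}$.

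Let $x^{\theta,u}$ solve
$$x=S(\cdot)x_0+S*\big[(1-\theta)f^{\theta\delta}(\cdot,x,u)+\theta f^{\theta\delta}(\cdot,x,u_n)\big]-\theta\varepsilon\xi_n.\tag{3.9}$$
By (2.1) and Lemma 2.4(a),
$$\|x^{\theta,u}-x^{\theta',u'}\|_\infty\le C\Big(|\theta-\theta'|+(1-\max\{\theta,\theta'\})\int_{\{u\ne u'\}}k\,dt\Big),$$
so $x^{\theta,u}$ is $\mathbf d$-continuous. Taking $x'=x_n$ in (2.1), we also get
$$\|x^{\theta,u}-x_n\|_\infty\le C\big(\delta+(1-\theta)(\beta c(u)+\varepsilon)\big).\tag{3.10}$$

*Step 2: Ekeland's principle.* Define
$$\mathcal J(\theta,u;m)=\varphi^{\theta\delta}\big(m,x^{\theta,u}(\tau(m))\big)-\theta\varepsilon a_n(m)+\delta1_{\{m=0\}},$$
$$P(\theta,u)=\theta+(1-\theta)c(u),\qquad\mathcal F=\Big\{(\theta,u):\max_{m\in\Sigma}\mathcal J(\theta,u;m)\le\varepsilon^{3/2}\theta\Big\}.$$
The set $\mathcal F$ is closed. The function $P$ is nonnegative, and it is continuous because the integrand of $c$ is bounded by $(2k+1)/\beta$. By (3.10), $\mathcal J(1,u_n;\cdot)\le C\delta\le\varepsilon^{3/2}$. Hence $(1,u_n)\in\mathcal F$, and $P(1,u_n)=1$.

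Ekeland's principle gives $(\hat\theta,\hat u)\in\mathcal F$ with $P(\hat\theta,\hat u)\le1$ and
$$P(\theta,u)+\tfrac18\mathbf d\big((\theta,u),(\hat\theta,\hat u)\big)\ge P(\hat\theta,\hat u)\qquad\forall\,(\theta,u)\in\mathcal F.\tag{3.11}$$
Put $\theta_n=\hat\theta$, $\hat u_n=\hat u$ and $\hat x_n=\hat x=x^{\hat\theta,\hat u}$. The first two assertions in (3.7) follow from $P\le1$ and (3.10).

We claim that $\hat\theta>0$. If $\hat\theta=0$, then (3.9) is the original equation. The definition of $\mathcal F$ shows that $(\hat x,\hat u)$ is admissible and that $g_0(\hat x(1))\le g_0(\bar x(1))-\delta$. Moreover $\|\hat x-x_n\|_\infty\le C\beta$ and $\mu\{d(\hat u,u_n)>\sigma_n\}\le\beta$. For large $n$, this and (V1) contradict local optimality.

Consequently $F=f^{\hat\theta\delta}$ and $\varphi^{\hat\theta\delta}$ are Gâteaux differentiable in $x$, and $\gamma_n$, $A_n$ are well defined. Note that $\|\gamma_n\|\le\ell$, that $\gamma_n$ is weak-star continuous, and that $A_n$ is strongly measurable with $\|A_n(t)\|\le k(t)$.

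*Step 3: perturbation.* Fix an $n$-admissible family $(\alpha_i,w_i)_{i\ge1}$. Set $b=\sum\alpha_iF(\cdot,\hat x,w_i)-F(\cdot,\hat x,u_n)$, and let $z$ solve
$$z=S*(A_nz+b)+\varepsilon\xi_n.\tag{3.12}$$
For $0<s<\min\{\hat\theta,\frac14\}$, put $\theta_s=\hat\theta-s$, $y_s=\hat x+sz$ and
$$\omega_0=\frac{1-\hat\theta}{1-\theta_s},\qquad\omega_i=\frac{s\alpha_i}{1-\theta_s}.$$
By Lemma 2.5 there is a partition with $\mu(I_i)=\omega_i$ such that the control $u_s$, equal to $\hat u$ on $I_0$ and to $w_i$ on $I_i$, satisfies
$$\Big\|S*\Big[(1-\theta_s)F(\cdot,y_s,u_s)-(1-\hat\theta)F(\cdot,y_s,\hat u)-s\sum\alpha_iF(\cdot,y_s,w_i)\Big]\Big\|_\infty\le s^2,$$
$$(1-\theta_s)c(u_s)\le(1-\hat\theta)c(\hat u)+s\sum\alpha_ic(w_i)+s^2 .$$
Thus $P(\theta_s,u_s)\le P(\hat\theta,\hat u)-s/2+s^2$. The distance from $(\theta_s,u_s)$ to $(\hat\theta,\hat u)$ is at most $s+(1-\hat\theta)(1-\omega_0)\le2s$. By (3.11), we conclude that $(\theta_s,u_s)\notin\mathcal F$.

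Insert $y_s$ in the right-hand side of (3.9), written for $(\theta_s,u_s)$. Replacing $f^{\theta_s\delta}$ by $F$ produces an error of at most $C\delta s$. By the choice of $u_s$, Gâteaux differentiability and dominated convergence, the resulting expression is
$$\hat x+s\,S*(A_nz+b)+s\varepsilon\xi_n+o(s)=y_s+o(s).$$
Here $o(s)$ refers to $s\to0$, with $n$ and the family fixed. Hence (2.1) gives $\|x^{\theta_s,u_s}-y_s\|_\infty\le C\delta s+o(s)$, where $C$ does not depend on the family. By Lemma 2.4(a),(b), uniformly in $m$,
$$\mathcal J(\theta_s,u_s;m)\le\mathcal J(\hat\theta,\hat u;m)+s\big(\langle\gamma_n(m),z(\tau(m))\rangle+\varepsilon a_n(m)\big)+C\delta s+o(s).$$
Since $(\theta_s,u_s)\notin\mathcal F$, the left-hand side exceeds $\varepsilon^{3/2}(\hat\theta-s)$ at some point $m_s$. On the other hand, $\mathcal J(\hat\theta,\hat u;\cdot)\le\varepsilon^{3/2}\hat\theta$. Therefore any cluster point $m$ of $m_s$, as $s\to0$, belongs to the compact set
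$$\Sigma^n=\{m:\mathcal J(\hat\theta,\hat u;m)=\varepsilon^{3/2}\hat\theta\}$$
and satisfies
$$\langle\gamma_n(m),z(\tau(m))\rangle+\varepsilon a_n(m)\ge-\varepsilon^{3/2}-C\delta\ge-2\varepsilon^{3/2}.\tag{3.13}$$

*Step 4: separation.* As the family varies, the functions $\langle\gamma_n,z\circ\tau\rangle+\varepsilon a_n$ form a convex subset of $\mathcal C(\Sigma^n)$. By (3.13), it does not meet the open convex set of functions with maximum less than $-2\varepsilon^{3/2}$. The Hahn–Banach and Riesz theorems give a probability measure $\psi_n$ on $\Sigma^n$ such that, for all $n$-admissible families,
$$\int\big(\langle\gamma_n,z\circ\tau\rangle+\varepsilon a_n\big)\,d\psi_n\ge-2\varepsilon^{3/2}.\tag{3.14}$$
The values of $\mathcal J(\hat\theta,\hat u;\cdot)$ at $i$ and $-i$ are opposite, while $\varepsilon^{3/2}\hat\theta>0$. Hence at most one of these two points lies in $\Sigma^n$. This completes (3.7).

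Picard iteration gives a unique bounded, weak-star measurable solution $p_n$. Gronwall's lemma yields
$$\|p_n(t)\|\le M_S\ell e^{M_S\|k\|_1}\psi_n\{\tau\ge t\}.$$
Apply (2.4) to $r=A_nz+b$. Since $S*r=z-\varepsilon\xi_n$ and $\langle p_n,A_nz\rangle=\langle q_n,z\rangle$, we obtain
$$\int\langle\gamma_n,z\circ\tau\rangle\,d\psi_n=\int_I\langle p_n,b\rangle\,dt+\varepsilon\mathcal L_n(\xi_n).$$
Substitute this in (3.14), divide by $\varepsilon$, and replace $F$ by $f$ in $b$. The last operation costs at most $C\delta/\varepsilon\le\sqrt\varepsilon$, and (3.8) follows. $\square$

### 3.2. Proof of Theorem 3.1

*Passage to the limit.* Let $B^*$ be the ball of radius $\ell$ in $X^*$. It is compact and metrizable in the weak-star topology. Let $\pi_n$ be the image of $\psi_n$ under $m\mapsto(m,\gamma_n(m))$. Along a subsequence, we have:

- $\pi_n\overset*\rightharpoonup\pi$, a probability measure on $\Sigma\times B^*$;
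- $q_n/k\overset*\rightharpoonup q/k$ in $L^1(I,X)^*$, for a weak-star measurable $q$;
- $e_n:=(1-\theta_n)1_{\{d(\hat u_n,u_n)>\sigma_n\}}\to0$ a.e., since $\int_Ie_n\,dt\le\beta_n$.

Disintegrate $\pi$ with respect to its first marginal $\psi$, and let $\gamma(m)$ be the barycenter of the conditional measure. Define $p$ by (2.3). The points $\pm i$ are isolated, so the first part of (3.1) follows from (3.7).

For all but countably many $t$ we have $\psi\{\tau=t\}=0$. For such $t$ and any $e\in X$, the bounded function
$$(m,\gamma')\mapsto1_{\{\tau(m)\ge t\}}\langle\gamma',S(\tau(m)-t)e\rangle$$
is continuous $\pi$-a.e. It follows that $p_n(t)\overset*\rightharpoonup p(t)$. Also $\psi_n\{\tau\ge t\}\to\psi\{\tau\ge t\}$.

If the semigroup is compact, then $p_n(t)\to p(t)$ in norm for such $t<1$. Indeed, (2.3) gives
$$\limsup_n\|p_n(t)-S(s)^*p_n(t+s)\|\le C\Big(\psi\{t\le\tau\le t+s\}+\int_t^{t+s}k\Big).$$
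The right-hand side tends to $0$ as $s\to0^+$, and $S(s)^*$ is compact. Hence $\{p_n(t)\}$ is totally bounded.

*The adjoint inclusions.* For large $n$, (3.7) gives $B(\hat x_n(t),\delta_n)\subset B(x_n(t),\rho_n)$ for all $t$. Every $(m,\gamma')\in\operatorname{supp}\pi$ is a limit of points $(m_n,\gamma_n(m_n))$. Lemma 2.4(c), with $\rho=\rho_n$, then shows that $\gamma'\in\partial_{\mathfrak v}\varphi(m)$. The linear inequalities defining this set pass to barycenters, which proves the first inclusion in (3.2).

Fatou's lemma, applied on arbitrary measurable subsets of $I$, yields
$$\langle q(t),e\rangle\le\limsup_n\langle q_n(t),e\rangle\tag{3.15}$$
for a.e. $t$ and all $e$ in a countable dense set. Both sides are Lipschitz in $e$, so (3.15) holds for all $e$. This gives the bound on $q$ in (3.1).

Up to an error of at most $Ck(t)e_n(t)\|e\|$, the number $\langle q_n(t),e\rangle$ is a convex combination of two numbers of the form
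$$\langle p_n(t),Df^{\theta_n\delta_n}(t,\hat x_n(t),w)e\rangle,\qquad d(w,u_n(t))\le\sigma_n .$$
Apply Lemma 2.4(c) to $\langle p_n(t),f(t,\cdot,w)\rangle$, with $w$ giving the larger of the two. By (3.15), we obtain (2.2) with $p=p(t)$ and $q=q(t)$. When $p_n(t)$ converges in norm we may replace it by $p(t)$, since the quotients are bounded. This proves the assertion on $\partial^s_{\mathfrak v}\mathcal H$.

*The minimum principle.* Set $\Omega_n=\int a_n\,d\psi_n+\mathcal L_n(\xi_n)$. By (V2) and (V3), $\Omega_n\le C$. Every control $w$ satisfies $c_n(w)\le(2\|k\|_1+1)/\beta_n$. Hence the family giving weight $\alpha=\beta_n/(4\|k\|_1+2)$ to $w$ and weight $1-\alpha$ to $u_n$ is $n$-admissible. By (3.8),
$$\int_I\langle p_n,f(t,\hat x_n,w)-f(t,\hat x_n,u_n)\rangle\,dt\ge-C\varepsilon_n/\beta_n .$$
Dominated convergence gives $\int_I\langle p,f(t,\bar x,w)-f[t]\rangle\,dt\ge0$. Take $w$ equal to a constant on an arbitrary measurable set and to $\bar u$ elsewhere. Since $U$ is separable and $f$ is continuous in $u$, (3.3) follows.

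*The higher order inequality.* Let $\eta\in\mathcal D$, with controls $w_n$ as in Definition 2.2. Taking $z_n=x_n$ there, we find $c_n(w_n)=O(\varepsilon_n/\beta_n)$. So $(1,w_n)$ is $n$-admissible for large $n$. Taking $z_n=\hat x_n$ and using (3.8), we get
$$\liminf_n\Omega_n+\int_I\langle p,\eta\rangle\,dt\ge0.\tag{3.16}$$

By (V3), $\int_Ik\|\xi_n-\xi\|\,dt\to0$. Therefore $\int_I\langle q_n,\xi_n\rangle dt\to\int_I\langle q,\xi\rangle dt$. Next, apply Lemma 2.6 on $\Sigma\times B^*$ to
$$F_n(m,\gamma')=a_n(m)+\langle\gamma',\xi_n(\tau(m))\rangle.$$
Their upper limit is at most $a(m)+\langle\gamma',\xi(\tau(m))\rangle$. For $m\in\Sigma_a$ this follows from (V3), and otherwise both quantities are $-\infty$. Consequently
$$\limsup_n\Omega_n\le\int_\Sigma a\,d\psi+\mathcal L(\xi),$$
and (3.16) gives (3.4). Taking $\eta=0$ shows that $\int a\,d\psi>-\infty$. Thus $\psi$ is concentrated on the closed set $\Sigma_a$. $\square$

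### 3.3. The second order conditions

*Proof of Theorem 3.2.* Here $\xi_n=S*r_n$, and we pass to a subsequence along which it converges uniformly. This can only shrink the generalized gradients and enlarge $\mathcal D$. Since $\varphi_0\le0$, (3.5) implies
$$\varphi_0+h\varphi_1\le h^2\frac{(\varphi_1^+)^2}{4|\varphi_0|}\le Ch^2\qquad\forall\,h>0.$$
Thus (V2) holds and $a\le\varphi_2+E$. Moreover $\varphi_1\le0$ on $\Sigma_a$, and $a=-\infty$ where $\varphi_1<0$, by upper semicontinuity. Apply Theorem 3.1. By (2.4), $\mathcal L(\xi)=\lim\int_I\langle p,r_n\rangle dt$ along the subsequence, and (3.6) follows. $\square$

*Proof of Corollary 3.3.* Fix $h_n\to0^+$ and $\sigma_n=h_n^{3/2}$. For $w\in\mathcal W$, put
$$d_n=h_n^{-2}\operatorname{dist}(\bar u+h_nv+h_n^2w,U),\qquad G_n=\{t:h_n\|w(t)\|\le1,\ d_n(t)\le1\}.$$
Almost every $t$ belongs to $G_n$ for all large $n$. Using a countable dense subset of $U$, choose a control $u_n^w$ such that
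$$\|u_n^w-\bar u-h_nv-h_n^2w\|\le h_n^2(d_n+h_n)\ \text{ on }G_n,$$
$$\|u_n^w-\bar u-h_nv\|\le h_n^2(c+1)\ \text{ elsewhere}.$$
If $\|z_n-x_n\|_\infty\le\rho_n$, then $(z_n-\bar x)/h_n\to y$ uniformly. By Taylor's formula, a.e. in $I$,
$$R_n^w:=\frac{f(\cdot,z_n,u_n^w)-f[\cdot]-f_x[\cdot](z_n-\bar x)-h_nf_u[\cdot]v}{h_n^2}\longrightarrow\tfrac12f''[\cdot](y,v)^2+f_u[\cdot]w .$$
The Lipschitz bounds in (S) give $\|R_n^w\|\le\|f_u[\cdot]w\|+C(k+c+1)$. Hence the convergence also holds in $L^1(I,X)$.

Fix $w^0\in\mathcal W$ and let $u_n=u_n^{w^0}$. Taking $z_n=x_n$ shows that $r_n\to\frac12f''[\cdot](y,v)^2+f_u[\cdot]w^0$ in $L^1(I,X)$.

For $w\in\mathcal W$, let $w_n=u_n^w$ where $\|u_n^w-u_n\|\le\sigma_n$, and $w_n=u_n$ elsewhere. For a.e. $t$ the first case occurs for all large $n$, because $\|u_n^w(t)-u_n(t)\|=O(h_n^2)$. Dominated convergence applied to $R_n^w-R_n^{w^0}$ shows that $f_u[\cdot](w-w^0)\in\mathcal D$.

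Finally, Taylor's formula gives (3.5), and the sets in (3.2) reduce to $\{\nabla\varphi\}$ and $\{f_x[t]^*p(t)\}$. Theorem 3.2 concludes the proof. $\square$

### 3.4. Normality

An inward pointing condition, in the spirit of [10, §3.3], excludes abnormal multipliers.

**Proposition 3.7.** *In Theorem 3.1, let $L=0$ and $\tau>0$ on $\Sigma_0\cap\Sigma_a$. Suppose that each $t^*\in\tau(\Sigma_0\cap\Sigma_a)$ admits $\varrho>0$ with the following property. For a.e. $t<t^*$ close to $t^*$, there is $e$ in the closed convex cone generated by $f(t,\bar x(t),U)-f[t]$, with $\|e\|\le1$, such that*
$$\langle\gamma',S(\tau(m)-t)e\rangle\le-\varrho$$
*whenever $m\in\Sigma_0\cap\Sigma_a$, $t\le\tau(m)\le t^*$ and $\gamma'\in\partial_{\mathfrak v}\varphi(m)$. Then $\lambda_0>0$.*

*Proof.* Suppose $\lambda_0=0$, and let $t^*=\max\tau(\operatorname{supp}\psi)>0$. By (3.1), $q=0$ a.e. on $(t^*,1]$. For $t$ and $e$ as above, (3.3), (2.3) and (3.1) give
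$$0\le\langle p(t),e\rangle\le\Big(-\varrho+C\int_t^{t^*}k\Big)\psi\{\tau\ge t\}.$$
Since $\psi\{\tau\ge t\}>0$, this fails for $t$ close to $t^*$. $\square$

## 4. Applications to control problems involving PDEs

**Example 4.1** (*An equation without smoothing*). Let $\Omega\subset\mathbb R^N$ be a bounded domain and $X=L^2(\Omega)$. Let $\mathbb A$ be any generator, for instance a transport operator. Let $U\subset X$ be bounded and convex, and let the cost and the constraints be as in (S). Consider
$$\partial_tx=\mathbb Ax+\zeta(x)+u,\qquad\zeta(s)=\zeta_0(s)+\kappa s^+,$$
where $\zeta_0\in C^2(\mathbb R)$ has bounded first and second derivatives. Then (H) holds. The results of [10] do not apply unless $\zeta$ is affine, even if $\kappa=0$.

Let $(\bar x,\bar u)$ be a local minimizer, $u$ a control and $v=u-\bar u$. Let $y$ be the mild solution of the directionally linearized equation
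$$\partial_ty=\mathbb Ay+(\zeta_0'(\bar x)+\kappa\chi)y+v,\qquad y(0)=0,\qquad\chi=1_{\{\bar x>0\}}+1_{\{\bar x=0,\ y>0\}}.$$
Define $\varphi_1,\varphi_2$ as in Corollary 3.3. Assume that $(\varphi_1^+)^2\le C|\varphi_0|$ and $y\in L^2(I,L^4(\Omega))$. If $\kappa\ne0$, assume also that $y\neq0$ a.e. on $\{\bar x=0\}$ and that $|y|\le C|\bar x|$ a.e. elsewhere. The set $\{\bar x=0\}$ may have positive measure.

Take $u_n=\bar u+h_nv$. If $\kappa\neq0$, then $(\bar x+h_ny)^+=\bar x^++h_n\chi y$ for large $n$. In all cases, dominated convergence gives $r_n\to\frac12\zeta_0''(\bar x)y^2$ in $L^1(I,X)$.

In (2.2), both $z_n$ and $z_n+s_ne$ equal $\bar x(t)+h_ny(t)+o(h_n)$ in $L^2(\Omega)$. For a.e. $t$, the quotients therefore converge in measure to $(\zeta_0'(\bar x)+\kappa\chi)e$. They are dominated by $C|e|$, so they converge in norm.

Theorem 3.2 now gives multipliers satisfying (3.3), the adjoint *equation* (2.3) with $\gamma=\nabla\varphi$ and $q=(\zeta_0'(\bar x)+\kappa\chi)p$, and
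$$\int_\Sigma(\varphi_2+E)\,d\psi+\frac12\int_I\int_\Omega p\,\zeta_0''(\bar x)\,y^2\,d\mathbf x\,dt\ge0 .$$
Clarke's gradient would leave $\chi\in[0,1]$ undetermined on $\{\bar x=0\}$.

## 5. The case of pointwise constraints

Let $\mathbb T=(\mathbb R/\mathbb Z)^N$, with $N\ge1$ arbitrary, and $Q=I\times\mathbb T$. Let $X=\mathcal C(\mathbb T)$, and let $U\subset X$ be bounded and convex. Given $x_0,x_D\in X$ and $\Theta\in\mathcal C(Q)$, we minimize $\frac12\int_{\mathbb T}(x(1)-x_D)^2d\mathbf x$ subject to
$$\partial_tx=\Delta x+\zeta(x)+u,\qquad x(0)=x_0,\qquad x\le\Theta\ \text{ on }Q.$$
Here $\zeta(s)=\zeta_0(s)+\kappa s^+$ with $\zeta_0\in C^2(\mathbb R)$.

We denote by $G$ the heat kernel of $\mathbb T$, extended by zero to nonpositive times. The *potential* of a measure on $Q$ is its convolution with $G$, and $dS$ is the $(N-1)$-dimensional Hausdorff measure.

**Theorem 5.1.** *Let $(\bar x,\bar u)$ be a local minimizer. Assume that the spatial gradient $\nabla\bar x$ is continuous on $Q$ and does not vanish on $\Gamma=\{\bar x=0\}$. Let $u$ be a control, and let $y\in\mathcal C(Q)$ be the mild solution of*
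$$\partial_ty=\Delta y+\zeta'(\bar x)y+u-\bar u,\qquad y(0)=0.$$
*Suppose that $\int_{\mathbb T}(\bar x(1)-x_D)y(1)\,d\mathbf x\le0$ and $(y^+)^2\le C(\Theta-\bar x)$. Define $E$ on $Q$ from $\varphi_0=\bar x-\Theta$ and $\varphi_1=y$.*

*Then there exist $\lambda_0\ge0$ and a positive measure $\psi$ on $\{\bar x=\Theta\}$, not both zero, and $p\in L^1(Q)$ solving the adjoint equation in the form*
$$p(t,\mathbf x)=\int_QG(s-t,\mathbf x-\mathbf x')\,\vartheta(ds,d\mathbf x'),\tag{5.1}$$
$$\vartheta=\lambda_0\mathbf 1_{1}\otimes(\bar x(1)-x_D)\,d\mathbf x+\psi+\zeta'(\bar x)p\,d\mathbf x\,dt,$$
*where $\mathbf 1_1$ is the Dirac mass at time $1$, such that (3.3) holds and*
$$\lambda_0\int_{\mathbb T}y(1)^2d\mathbf x+\int_Qp\,\zeta_0''(\bar x)y^2\,d\mathbf x\,dt+\kappa\int_I\int_{\{\bar x(t)=0\}}\frac{p\,y^2}{|\nabla\bar x|}\,dS\,dt+2\int_QE\,d\psi\ge0 .$$
*The values of $p$ on $\Gamma$ are given by (5.1).*

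*Proof.* Take $\Sigma_0=Q$, $\tau(t,\mathbf x)=t$ and $\varphi((t,\mathbf x),x)=x(\mathbf x)-\Theta(t,\mathbf x)$. Let $x_n=\bar x+h_ny$, $u_n=\bar u+h_n(u-\bar u)$, $\varepsilon_n=h_n^2$, $\rho_n=h_n^{3/2}$ and $\sigma_n=0$. As in the proof of Theorem 3.2, (V2) holds, $a\le E$ on $Q$, and $a(0)\le\frac12\int_{\mathbb T} y(1)^2d\mathbf x$.

The defect $\xi_n$ is the potential of $\frac12\zeta_0''(\bar x)y^2+o(1)+\kappa j_n$, where the $o(1)$ is uniform and
$$j_n=h_n^{-2}\big((\bar x+h_ny)^+-\bar x^+-h_n1_{\{\bar x>0\}}y\big).$$
We claim that the potentials of $j_n$ converge uniformly to the potential of the measure $\Lambda=\frac{y^2}{2|\nabla\bar x|}\,dS\,dt$ on $\Gamma$.

We have $0\le j_n\le\|y\|_\infty/h_n$, and $j_n=0$ where $|\bar x|>h_n\|y\|_\infty$. Cover $\Gamma$ by finitely many boxes, in each of which some $|\partial_i\bar x|$ is bounded away from $0$, and take a subordinate partition of unity. On a segment of such a box parallel to the $i$-th axis, $j_n$ vanishes outside an interval of length $Ch_n$. Its integral along the segment is therefore at most $C$.

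Along each segment, use the variable $s=\bar x/h_n$ and the identity
$$\int_{\mathbb R}\big((s+y)^+-s^+-1_{\{s>0\}}y\big)\,ds=\tfrac12y^2.$$
This shows that $j_n$ concentrates at the zero of $\bar x$, if there is one, with mass $y^2/(2|\partial_i\bar x|)$. Integrating in the remaining variables and using the area formula, we obtain $j_n\,d\mathbf x\,dt\overset*\rightharpoonup\Lambda$.

For $0<s\le1$, the kernel $G(s,\cdot)$ is a product of one-dimensional kernels, each of mass one and bounded by $Cs^{-1/2}$. The bound along segments thus gives
$$\int_{\mathbb T}G(s,\mathbf x-\mathbf x')\,j_n(t,\mathbf x')\,d\mathbf x'\le Cs^{-1/2},$$
and the same bound holds for the time slices of $\Lambda$. Multiply $G$ by a continuous cutoff vanishing for $s\le s_0$ and equal to $1$ for $s\ge2s_0$. This changes all the potentials by at most $C\sqrt{s_0}$. The translates of the truncated kernel form a compact subset of $\mathcal C(Q)$, on which weak-star convergence is uniform. The claim follows, and so does (V3).

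Apply Theorem 3.1, noting that the semigroup is compact. For a.e. $t$, (2.3) shows that the measure $p(t)$ has a density. The set $\{\bar x(t)=0\}$ is Lebesgue null, so dominated convergence in (2.2) gives
$$\partial^s_{\mathfrak v}\mathcal H(t,p(t))=\{\zeta'(\bar x(t))p(t)\}.$$
This proves (5.1), and $\mathcal L(\xi)=\int_Q\xi\,d\vartheta$. Since the potential of $\Lambda$ is bounded, the integral in (5.1) converges absolutely $\Lambda$-a.e. Fubini's theorem then yields
$$\mathcal L(\xi)=\frac12\int_Qp\,\zeta_0''(\bar x)y^2\,d\mathbf x\,dt+\kappa\int_Qp\,d\Lambda .$$
The conclusion follows from (3.4) with $\eta=0$. $\square$

## Appendix

*Proof of Lemma 2.4.* Choose $(e_j)\subset X$ with dense span and $\sum\|e_j\|\le1$. Let $s_j$ be independent random variables with a common $C^1$ density $\chi$ supported in $[-1,1]$. Let $\nu$ be the law of $\sum s_je_j$. Part (a) is immediate.

For $\delta>0$, a change of variable in $s_i$ shows that the derivative of $G^\delta$ along $e_i$ exists and equals
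$$-\frac1\delta\,\mathbb E\int_{\mathbb R}G\Big(x+\delta\sum_{j\ne i}s_je_j+\delta se_i\Big)\chi'(s)\,ds .$$
By dominated convergence, this expression is continuous in $x$, and in $(m,x)$ when $G=\varphi(m,\cdot)$. Hence $G^\delta$ is $C^1$ along the span of any finite set of the $e_j$. Its difference quotients are $\ell$-Lipschitz in the direction. By density, directional derivatives exist in all directions, are linear, and have the continuity stated in (b).

For (c), choose $s\le\rho$ so small that the difference quotient of $G^\delta$ is within $\rho$ of $DG^\delta(x)e$. This quotient is an average of the quotients of $G$ at points $z\in B(x,\delta)$, and one of them is at least as large as the average. $\square$

*Proof of Lemma 2.5.* Divide $I$ into $j$ equal intervals, and divide each of them in the proportions $\omega_i$. This defines partitions $(I_i^j)$ with $1_{I_i^j}\overset*\rightharpoonup\omega_i$ in $L^\infty(I)$ as $j\to\infty$, which settles the scalar term.

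The operators $F\mapsto\int_I(1_{I_i^j}-\omega_i)F\,dt$ on $L^1(I,X)$ have norm at most $1$ and tend to $0$ on simple functions. Therefore they tend to $0$ uniformly on compact sets. The functions $s\mapsto1_{\{s\le t\}}S(t-s)F_i(s)$ depend continuously on $t\in I$ in $L^1(I,X)$, so they form a compact set. $\square$

*Proof of Lemma 2.6.* Let $\bar F_j$ be the upper semicontinuous envelope of $\sup_{n\ge j}F_n$. The portmanteau theorem gives
$$\limsup_n\int F_n\,d\pi_n\le\limsup_n\int\bar F_j\,d\pi_n\le\int\bar F_j\,d\pi.$$
Since $\bar F_j$ decreases to $F$, monotone convergence ends the proof. $\square$
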